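# Zeros in Longitudinal Compositional Data: The Square Root Is the Critical Power

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Longitudinal compositional data are often mapped to a sphere by taking square roots, because this transformation accepts zeros. Existing theory requires smoothness on the sphere, which is lost when a share reaches zero at positive speed. We determine what such zeros cost. Suppose that $n$ subjects are seen $m$ times each, that their compositions are normalized positive parts of latent curves with $r$ derivatives, and that shares are raised to a power $\alpha\in(0,1]$. The Fréchet mean curve is then only $\alpha$-Hölder in general. Nevertheless, its pointwise minimax squared risk has exact order $n^{-1}+(nm)^{-2r/(2r+1)}+(nm)^{-2\alpha}$. Under integrated loss and for $\alpha\ge1/5$, the last term becomes $(nm)^{-2(1+\alpha)/3}$, up to logarithms. Under either loss, zeros leave the classical rate intact for every $r$ if and only if $\alpha\ge1/2$. For the square root, local Fréchet regression with a deterministic bandwidth cannot improve on the pointwise risk $(nm)^{-1/2}$. The optimal rate is attained by a multilevel smoother that gives small shares small bandwidths, and the construction extends to the covariance function.

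KEYWORDS: Data on Spheres, Fréchet Mean, Longitudinal Compositional Data, Minimax Rates, Power Transformation, Sparse Functional Data.

## 1. INTRODUCTION

Sparse longitudinal data are usually analyzed by pooling the visits of all subjects and smoothing over time (Yao et al., 2005). With $n$ subjects and $N=nm$ visits, a mean curve with $r$ derivatives has minimax squared risk $n^{-1}+N^{-2r/(2r+1)}$ (Cai & Yuan, 2011), which we call the classical rate. Dai, Lin & Müller (2018) carried this approach to Riemannian manifolds by means of local Fréchet regression (Petersen & Müller, 2019). Shao et al. (2022) removed the need for an embedding, and Chang & Hu (2026) obtained minimax rates in terms of the Hölder order of the mean curve.

The motivating application of Dai et al. (2018) is to compositions with many zeros, which exclude the log-ratios of Aitchison (1986). They take square roots and assume that the resulting paths on the sphere are twice continuously differentiable. This assumption leaves little room for zeros. A nonnegative $C^2$ coordinate that vanishes at an interior time $\tau$ is $O((t-\tau)^2)$, so the share itself must be $O((t-\tau)^4)$. A share that behaves like $(t-\tau)_+$ produces a square-root cusp, and the mean curve can inherit it. Bounds based on the Hölder order of the mean then give $N^{-1/2}$ in place of $N^{-4/5}$.

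We ask whether this loss is real, and whether another transformation would fare better. For a composition $p$ with $D$ parts and $0<\alpha\le1$, consider
$$\chi(p)=p^\alpha/\|p^\alpha\|_2 ,\tag{1}$$
a spherical version of the power transformations of Aitchison (1986) and Tsagris et al. (2011). The mood data of Dai et al. (2018) are analyzed with $\alpha=1/2$, and their wallaby data with $\alpha=1$. As $\alpha\to0$, the geodesic distance between positive compositions, multiplied by $\sqrt D/\alpha$, tends to the Aitchison distance.

Our findings are as follows.

(1) We determine the pointwise minimax rate for every $\alpha$. The classical rate survives for $\alpha\ge r/(2r+1)$. Under integrated loss it survives, up to logarithms, for $\alpha\ge(r-1)/(2r+1)$. Both thresholds are sharp, and both increase to $1/2$.

(2) Fréchet means with stable weights that depend only on the visit times cannot attain the pointwise rate. For the square root their squared risk is at least of order $N^{-1/2}$, while the exponent of our estimator approaches one as $r$ grows.

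(3) The covariance function, which has cusps of the same kind, can be estimated at the pointwise rate of the mean, up to logarithms.

To obtain these results we delete shares below successively smaller thresholds and write the Fréchet function as a telescoping sum. Each term is smooth on its own time scale and receives its own bandwidth. Telescoping of this kind comes from multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), and observation-dependent bandwidths are familiar from Abramson (1982). The reduced noise near zero is exploited in density estimation by Patschkowski & Rohde (2016). Ray & Schmidt-Hieber (2017) give flatness conditions under which roots of functions remain smooth; we impose none. Nonparametric regression after a power transformation is considered by Tsagris et al. (2023). To our knowledge, the rates and thresholds above are new.

## 2. METHODOLOGY

### 2.1. Statistical Model

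Fix integers $D,r\ge2$ and a constant $A\ge D$, and write
$$N=nm,\qquad \nu=N/\log N,\qquad \rho=r/(2r+1).$$
Let $\mathbb S$ be the unit sphere in $\mathbb R^D$, with geodesic distance $d$ and closed positive orthant $\mathbb S_+$. Scalar functions act on vectors coordinatewise. Positive constants $c,C$ may change from line to line. They depend on $\alpha,r,D,A$, but not on $n$, $m$, $t$ or the model.

Let $\mathcal Z$ be the set of $C^r$ curves $z:[0,1]\to\mathbb R^D$ such that $|z_a^{(l)}(t)|\le A$ for all $a$, $t$ and $0\le l\le r$, and $\max_a z_a(t)\ge1/A$ for all $t$. Each such curve defines the compositional trajectory
$$P_z(t)=z(t)_+/\|z(t)_+\|_1 .$$
Shares may thus reach zero at positive speed, remain there and return. Smooth compositional trajectories are included by taking $z=P_z$. Latent-variable models of this type are used for zeros by Butler & Glasbey (2008) and Leininger et al. (2013). We assume the following.

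**(Z0)** There are i.i.d. subject effects $\Theta_1,\dots,\Theta_n$. Given these, the curves $Z_{ij}\in\mathcal Z$ are independent, and the law of $Z_{ij}$ depends only on $\Theta_i$.

**(T0)** The times $T_{ij}$ are i.i.d. and independent of the effects and curves. Their unknown density satisfies $1/A\le f\le A$ on $[0,1]$.

We observe $T_{ij}$ and $P_{ij}=P_{Z_{ij}}(T_{ij})$ for $i\le n$, $j\le m$. Exact observation is the case $Z_{ij}=\Theta_i$. The index $j$ allows for measurement error, for example bounded additive or multiplicative noise applied to a subject's latent curve. Let $\mathcal P$ be the class of all models satisfying (Z0) and (T0).

With $X_{ij}(t)=\chi(P_{Z_{ij}}(t))$, the targets are
$$\mu(t)=\arg\min_{y\in\mathbb S}\mathbb E\,d^2(y,X_{11}(t)),\qquad 
\Gamma(s,t)=\mathbb E\big[\mathrm{Log}_{\mu(s)}X_{11}(s)\{\mathrm{Log}_{\mu(t)}X_{12}(t)\}^{\top}\big].$$
The mean is unique by Lemma 5. These are the mean of the recorded data and the covariance between distinct visits, which are also the quantities estimated by Dai et al. (2018). No deconvolution is attempted. We do not use their additive tangent noise, which can move a point with a zero out of the orthant.

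### 2.2. Estimation

It is convenient to regard squared distance functions as elements of a Hilbert space. Let $\mathbb H$ be the $L^2$ Sobolev space of order $D+1$ on $\mathbb S$, with norm $\|\cdot\|$. It embeds continuously in $C^2(\mathbb S)$. Since $\arccos^2$ is analytic at $1$, there is $G\in C^\infty(\mathbb R)$ that equals $\arccos^2$ on $[-1/2,1]$. Then $\Phi(x)=G(\langle\cdot,x\rangle)$ is a smooth map from $\mathbb R^D$ to $\mathbb H$, and $\Phi(x)(y)=d^2(y,x)$ for $x,y\in\mathbb S_+$.

Fix a smooth $\eta:\mathbb R\to[0,1]$ that is zero on $(-\infty,1/2]$ and one on $[1,\infty)$. For $k\ge0$ put $\delta_k=2^{-k}$ and $\psi_k(x)=x_+^\alpha\,\eta(x/\delta_k)$. For a composition $p$ define
$$v=Dp/\|p\|_{r+1},\qquad \chi_k(p)=\psi_k(v)/\|\psi_k(v)\|_2 .\tag{2}$$
The largest coordinate of $v$ is at least one, so $\|\psi_k(v)\|_2\ge1$. The rescaling by $\|p\|_{r+1}$ removes the kinks that a vanishing share induces in the other shares. The terms of the telescoping sum, called levels, are
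$$\Delta_0(p)=\Phi(\chi_0(p)),\qquad \Delta_k(p)=\Phi(\chi_k(p))-\Phi(\chi_{k-1}(p)),\quad k\ge1 .$$

Each level is smoothed with local polynomial weights. Let $K$ be the Epanechnikov kernel and $U(x)=(1,x,\dots,x^{r-1})^\top$. For $0<b\le1$ put $W_b(u)=b^{-1}K(u/b)U(u/b)$ and
$$\hat B_b(t)=\frac1N\sum_{i,j}W_b(T_{ij}-t)\,U\Big(\frac{T_{ij}-t}{b}\Big)^{\top},\qquad B_b(t)=\mathbb E\hat B_b(t).$$
The set $\{x:t+bx\in[0,1]\}$ contains $[0,1/2]$ or $[-1/2,0]$. Hence $\lambda_{\min}(B_b(t))\ge2c_0$ for some $c_0=c_0(r,A)>0$. Let $\hat a_b(t)=\hat B_b(t)^{-1}U(0)$ if $\lambda_{\min}(\hat B_b(t))\ge c_0$, and $\hat a_b(t)=0$ otherwise. Define
$$\hat\omega_{ij}(t,b)=\hat a_b(t)^\top W_b(T_{ij}-t),\qquad 
\hat g_{k,b}(t)=\frac1N\sum_{i,j}\hat\omega_{ij}(t,b)\Delta_k(P_{ij}).$$

Given $h\in(0,1]$, level $k$ receives the bandwidth $h_k=h\,\delta_k^{2\rho}$. Let $J(h)$ be the largest $k$ with $\delta_k\ge h^{2r+1}$, and set
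$$\hat S_{ij}(t,h)=\sum_{k=0}^{J(h)}\hat\omega_{ij}(t,h_k)\Delta_k(P_{ij}),\qquad 
\hat M_h(t)=\frac1N\sum_{i,j}\hat S_{ij}(t,h).\tag{3}$$
The estimate $\hat\mu_h(t)$ is a minimizer of the function $\hat M_h(t)$ over $\mathbb S_+$.

For integrated loss we also use a variant with bandwidths chosen by the rule of Lepski et al. (1997). Let $\mathcal B$ consist of the numbers $2^{-l}\ge1/\nu$ with $l\ge0$. Put $\sigma_{k,b}=\kappa\delta_k^\alpha(\nu b)^{-1/2}$, where $\kappa$ is a sufficiently large constant. Let $\hat b_k(t)$ be the largest $b\in\mathcal B$ such that
$$\|\hat g_{k,b}(t)-\hat g_{k,b'}(t)\|\le4\sigma_{k,b'}\quad\text{for all } b'\in\mathcal B,\ b'\le b .$$
Then $\check\mu(t)$ is a minimizer over $\mathbb S_+$ of $\sum_{k\le\lceil3\log_2N\rceil}\hat g_{k,\hat b_k(t)}(t)$.

For the covariance, let $m\ge2$ and write $\mathrm{Av}$ for the average over all triples $(i,j,j')$ with $j\ne j'$. Put $Q=\lceil(\log_2N)/(2r+1)\rceil$ and $\sum^*=\sum_{l+l'=Q}-\sum_{l+l'=Q-1}$, where $l,l'\ge0$. Define $\ell_y:\mathbb H\to\mathbb R^D$ by $\ell_yF=-\frac12\operatorname{grad}F(y)$, so that $\ell_y\Phi(x)=\mathrm{Log}_yx$ for $x,y\in\mathbb S_+$. With $\hat\mu=\hat\mu_h$ and $h=N^{-1/(2r+1)}$, set
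$$\hat\Sigma(s,t)={\sum}^*\mathrm{Av}\;\hat S_{ij}(s,2^{-l})\otimes\hat S_{ij'}(t,2^{-l'}),\qquad 
\hat\Gamma(s,t)=(\ell_{\hat\mu(s)}\otimes\ell_{\hat\mu(t)})\hat\Sigma(s,t).\tag{4}$$
The combination $\sum^*$ is that of Smolyak (1963). The benefit of tensor structure for smooth covariances is known from Cai & Yuan (2010) and, on manifolds, from Chang & Hu (2026).

## 3. ASYMPTOTIC PROPERTIES

Throughout, $n$ exceeds a fixed constant and $m\ge1$ is arbitrary. Infima range over all estimators.

**Theorem 1.** *For every $\alpha\in(0,1]$ and $t\in[0,1]$,*
$$\inf_{\tilde\mu}\sup_{\mathcal P}\mathbb E\,d^2(\tilde\mu(t),\mu(t))\asymp n^{-1}+N^{-2\rho}+N^{-2\alpha},\tag{5}$$
*and $\hat\mu_h$ with $h=N^{-1/(2r+1)}$ attains this rate. If $\alpha>\rho$, then also*
$$\inf_{\tilde\mu}\sup_{\mathcal P}\mathbb E\sup_t d^2(\tilde\mu(t),\mu(t))\asymp n^{-1}+(\log N/N)^{2\rho},\tag{6}$$
*and $\hat\mu_h$ with $h=\nu^{-1/(2r+1)}$ attains this rate.*

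The last term of (5) is the whole cost of zeros. It has the order of the squared distance between a share of $0$ and a share of $1/N$. This cost is not caused by measurement error: for fixed $m$ and exactly observed curves, the proof gives the lower bound $c_m(n\log^{m-1}n)^{-2\alpha}$. For $\alpha=1/2$ and $r=2$, (6) recovers the uniform rate of Dai et al. (2018), although neither the paths on the sphere nor their mean need be differentiable.

The next result shows that their estimator does not have this property.

**Theorem 2.** *Let $f\equiv1$ and $t=1/2$. Let $w_{ij}$ be functions of the visit times such that, with probability at least $1/2$, $\sum w_{ij}=1$ and $\sum|w_{ij}|\le C_w$. If $\tilde\mu$ minimizes $\sum w_{ij}d^2(\cdot,\chi(P_{ij}))$ over $\mathbb S$, then for some model in $\mathcal P$ with this design,*
$$\mathbb E\,d^2(\tilde\mu,\mu(t))\ge c\,C_w^{-2}N^{-2\alpha/(2\alpha+1)} .$$

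This covers local polynomial Fréchet regression of any fixed degree, with deterministic bandwidths $b$ such that $Nb\to\infty$. For the square root, such methods need $m\gtrsim n$ to reach squared risk $n^{-1}$, whereas (3) needs only $m\gtrsim n^{1/(2r)}$.

Cusps are less visible under integrated loss, so one might expect the special role of the square root to disappear there. It persists, with a different exponent.

**Theorem 3.** *Put $\mathcal R_N=N^{-2\rho}+N^{-2(1+\alpha)/3}$. For $1/5\le\alpha\le1$,*
$$c\,(n^{-1}+\mathcal R_N)\le\inf_{\tilde\mu}\sup_{\mathcal P}\mathbb E\int_0^1d^2(\tilde\mu(t),\mu(t))\,dt\le C\,(n^{-1}+\mathcal R_N\log^3N).$$
*The lower bound holds for all $\alpha\in(0,1]$. The upper bound is attained by $\check\mu$ if $\alpha<\rho$. If $\alpha\ge\rho$, it is attained without the logarithm by the estimator that attains (5).*

For $\alpha\ge1/2$, Theorems 1 and 3 give the classical rate for every $r$. For $\alpha<1/2$, both $2\alpha$ and $2(1+\alpha)/3$ are less than one. With bounded $m$ and large $r$, every estimator is then polynomially slower than the classical rate under both losses. Thus $1/2$ is the smallest power for which zeros cost nothing at every order of smoothness.

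**Theorem 4.** *If $m\ge2$ and $\alpha\ne\rho$, then*
$$\sup_{\mathcal P}\sup_{s,t}\mathbb E\|\hat\Gamma(s,t)-\Gamma(s,t)\|_F^2\le C\{n^{-1}+(N^{-2\rho}+N^{-2\alpha})\log^2N\}.$$
*For every estimator, the corresponding maximal risk is at least $c(n^{-1}+N^{-2\rho}+N^{-2\alpha})$.*

Integration gives the same upper bound in Hilbert–Schmidt norm. Standard perturbation inequalities (Bosq, 2000, Lemmas 4.2 and 4.3) transfer it to the eigenvalues and, with a constant depending on the eigengap, to each eigenfunction of a simple positive eigenvalue.

We have not determined the integrated rate for $\alpha<1/5$, or the exact logarithmic factors in Theorems 3 and 4. The estimators take $r$ and $A$ as known.

## 4. ILLUSTRATION

Let $D=2$ and $z(t)=(t-\tau,1)$, so that a new category appears at time $\tau$. If all subjects follow this curve, the mean has angle $\arctan\{(t-\tau)_+^\alpha\}$. Its Hölder order is exactly $\alpha$, however large $r$ is.

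The example also gives a heuristic reading of (5). A share of size $\delta$ changes appreciably within a time $\delta$, so about $N\delta$ visits are informative about it. Its effect on the transformed data has size $\delta^\alpha$. The resulting variance $\delta^{2\alpha-1}/N$ remains $O(1/N)$ as $\delta\to0$ exactly when $\alpha\ge1/2$.

Table 1 evaluates the theorems for four powers.

**Table 1.** Exponents of $1/N$ in the squared risk for bounded $m$, ignoring logarithms.

| | $\alpha=1$ | $\alpha=1/2$ | $\alpha=1/3$ | $\alpha=1/4$ |
|---|---|---|---|---|
| Weighted means of Theorem 2, at best | 2/3 | 1/2 | 2/5 | 1/3 |
| Pointwise minimax, $r=2$ | 4/5 | 4/5 | 2/3 | 1/2 |
| Pointwise minimax, $r\to\infty$ | 1 | 1 | 2/3 | 1/2 |
| Integrated minimax, $r\to\infty$ | 1 | 1 | 8/9 | 5/6 |

## APPENDIX

### Proofs of Main Results

Lemmas 5–8 are stated and proved in the next subsection. We write $M(t)=\mathbb E\Phi(X_{11}(t))$ and
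$$V_{k,b}(t)=\frac1N\sum_{i,j}W_b(T_{ij}-t)\Delta_k(P_{ij})\in\mathbb H^r,$$
so that $\hat g_{k,b}=\hat a_b^\top V_{k,b}$. The population weights and the population smoother are
$$a_b=B_b^{-1}U(0),\qquad \omega(u;t,b)=a_b(t)^\top W_b(u-t),\qquad \Pi_bg(t)=\int\omega(u;t,b)g(u)f(u)\,du .$$
We also use
$$\bar g_k(t)=\frac1n\sum_i\mathbb E\{\Delta_k(P_{Z_{i1}}(t))\mid\Theta_i\},\qquad \bar M=\sum_{k\ge0}\bar g_k,\qquad \Lambda_h=\max\{1,h^{(2r+1)(\alpha-\rho)}\}.$$
For $k\le J(h)$, the choice of $h_k$ gives
$$\delta_k^{\alpha-r}h_k^r=\delta_k^{\alpha-\rho}h^r,\qquad \delta_k^\alpha h_k^{-1/2}=\delta_k^{\alpha-\rho}h^{-1/2},\qquad \delta_k^{\alpha-\rho}\le\Lambda_h .\tag{7}$$

**Proof of Theorem 1.** *Upper bounds.* By Lemma 5 it suffices to bound $\|\hat M_h-M\|$. Fix $t$, and write $V_k,\hat a_k,a_k$ for the quantities at bandwidth $h_k$. Let $\mathbb E_T$ denote expectation given the times. With sums over $k\le J(h)$,
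$$\hat M_h-M=\sum\hat a_k^\top(V_k-\mathbb E_TV_k)+\sum\hat a_k^\top(\mathbb E_TV_k-\mathbb EV_k)+\sum(\hat a_k-a_k)^\top\mathbb EV_k+\Big(\sum a_k^\top\mathbb EV_k-M\Big).$$
The last term has norm at most $C\Lambda_hh^r$ by Lemma 7(c).

Let $\pi_k$ be the probability that level $k$ is active at $t$ for $Z_{11}$, in the sense of Lemma 6(b). Then $\sum\pi_k\le C$, and $\|\mathbb E\Delta_k(P_{Z_{11}}(u))\|\le C\pi_k\delta_k^\alpha$ for $|u-t|\le h_k$. Since $\mathbb E_TV_k$ is an average of $N$ i.i.d. terms, Lemma 7(a) shows that the second and third terms have root mean square at most
$$C\sum\pi_k\delta_k^\alpha(Nh_k)^{-1/2}\le C\Lambda_h(Nh)^{-1/2}.$$

The first term equals $N^{-1}\sum_i\sum_j(\hat S_{ij}-\mathbb E_T\hat S_{ij})$, and the inner sums are independent given the times. Only boundedly many levels contribute to $\hat S_{ij}$. Hence $\mathbb E_T\|\hat S_{ij}\|^2\le\beta(T_{ij})^2$, where
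$$\beta(u)^2=C\sum\pi_k\delta_k^{2\alpha}h_k^{-2}1\{|u-t|\le h_k\}.$$
We have $\mathbb E\beta(T_{11})^2\le C\Lambda_h^2/h$ and $\mathbb E\beta(T_{11})\le C\sum\delta_k^\alpha\le C$. By Minkowski's inequality, the mean square of the first term is at most
$$nN^{-2}\,\mathbb E\Big\{\sum_j\beta(T_{1j})\Big\}^2\le C\{\Lambda_h^2/(Nh)+1/n\}.$$
Altogether,
$$\mathbb E\|\hat M_h(t)-M(t)\|^2\le C\Lambda_h^2\{h^{2r}+(Nh)^{-1}\}+C/n ,$$
and $h=N^{-1/(2r+1)}$ gives the upper bound in (5).

For (6), let $\alpha>\rho$ and $h=\nu^{-1/(2r+1)}$, so that $h_k\ge1/\nu$. By Lemmas 7(c) and 8(a), outside an event of probability $CN^{-2}$,
$$\sup_t\|\hat M_h(t)-\bar M(t)\|\le Ch^r+\kappa(\nu h)^{-1/2}\sum_k\delta_k^{\alpha-\rho}\le C\nu^{-\rho}.$$
The upper bound follows from Lemma 8(b) and the boundedness of $d$.

*Lower bounds.* We use Theorems 2.2 and 2.5 of Tsybakov (2009) in the following form. Suppose that the targets of several models are pairwise at least $s$ apart. Then the maximal squared risk is at least $cs^2$ in either of two cases:

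- there are two models, whose data laws have squared Hellinger distance at most $1$;
- there are $H+1\ge3$ models, whose Kullback–Leibler divergences from the first are at most $(\log H)/10$.

Take $f\equiv1$. All models below are supported on the quarter circle from the basis vector $e_2$ to $e_1$. By Lemma 5, $\mu(t)$ lies on this arc, and its angle $\vartheta(t)$ is the mean angle. A curve $Z=(\zeta,1,0,\dots,0)$ has angle $\gamma(\zeta(t))$, where $\gamma(x)=\arctan(x_+^\alpha)$.

(i) Let each subject be constant, at $e_1$ with probability $p$ and at $e_2$ otherwise. Comparing $p=1/4$ with $p=1/4+cn^{-1/2}$ gives the bound $c/n$ under pointwise, uniform and integrated loss.

(ii) Let $\zeta_{ij}(u)=1+\varepsilon_{ij}+\phi(u)\varepsilon_{ij}(1-\varepsilon_{ij})$. Here the $\varepsilon_{ij}$ are independent and uniform on $[0,1]$, and $\phi$ and its first $r$ derivatives are bounded by $1/2$. The density of $\zeta_{ij}(u)$ on $[1,2]$ differs from one by at most $2|\phi(u)|$. The divergence from the model $\phi=0$ is therefore at most $4N\int\phi^2$. Moreover, $\vartheta(u)$ is a function of $\phi(u)$ with derivative at least $c$.

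Use smooth bumps of width $b$ and height $cb^r$. One bump at $t$, with $b=N^{-1/(2r+1)}$, gives the term $N^{-2\rho}$ in (5). Taking of order $1/b$ disjoint bumps one at a time, with $b=\nu^{-1/(2r+1)}$, gives the term $\nu^{-2\rho}$ in (6).

(iii) Let $q\ge1$ and $0\le\theta\le1$, and put $\zeta(u)=(\theta+u-t)\,\Omega(u-t)$. Here $\Omega$ is a random polynomial of degree less than $q$. Its coefficient vector has a density whose square root is $C^1$, with compact support in $(0,c_q)^q$, and $c_q$ is small enough that $Z\in\mathcal Z$. Then $\vartheta(t)=0$ if $\theta=0$, and $\vartheta(t)\ge c\theta^\alpha$ in general. In this step constants may depend on $q$.

Suppose that the curve is observed at $t+u_1,\dots,t+u_q$. The polynomial
$$\tilde\Omega(u)=\Omega(u)+\frac\theta u\Big\{\Omega(u)-\Omega(0)\prod_{j\le q}(1-u/u_j)\Big\}$$
has degree less than $q$ and satisfies $u_j\tilde\Omega(u_j)=(\theta+u_j)\Omega(u_j)$. Thus the data under $\theta$ are the same function of $\tilde\Omega$ as the data under $0$ are of $\Omega$.

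The map $\Omega\mapsto\tilde\Omega$ is linear and differs from the identity by at most $C\theta/\prod|u_j|$ in norm. Given the times, the squared Hellinger distance is consequently at most $C\min\{1,\theta^2/\prod u_j^2\}$. Since $\Pr(\prod|u_j|\le x)\le Cx\log^{q-1}(e/x)$ for $x\le1$, its expectation is at most $C\theta\log^{q-1}(e/\theta)$.

Taking $q=1$, independent curves for all $N$ visits and $\theta=c/N$ gives the term $N^{-2\alpha}$. This model is a fixed curve with multiplicative noise. Taking $q=m$, one curve per subject and $\theta=c_m/(n\log^{m-1}n)$ gives the bound for exact observations stated after the theorem. ∎

**Proof of Theorem 2.** Work on the event where the conditions on the weights hold, and put $R=\|\sum w_{ij}\mathrm{Log}_{\mu(t)}\chi(P_{ij})\|_2$. We claim that $R\le CC_w\,d(\tilde\mu,\mu(t))$. This is trivial if the distance exceeds $\pi/8$. Otherwise the objective is smooth near $\tilde\mu$ and its gradient vanishes there. The claim then follows because $y\mapsto\mathrm{Log}_yx$ is Lipschitz within distance $\pi/8$ of $\mu(t)$, uniformly in $x\in\mathbb S_+$.

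For models on the arc, $R=|\sum w_{ij}\gamma(\zeta_{ij}(T_{ij}))-\vartheta(t)|$. Let $b=N^{-1/(2\alpha+1)}$. For $s=-1,0,1$, let $R_s$ be the value of $R$ in the deterministic model $\zeta(u)=u-t+sb$. The function
$$\Psi(u)=\gamma(u-t+b)-2\gamma(u-t)+\gamma(u-t-b)$$
satisfies $\Psi(t)\ge cb^\alpha$. It is $O(b^\alpha)$ for $|u-t|\le2b$ and $O(b^2|u-t|^{\alpha-2})$ elsewhere. Hence $N\int\Psi^2\le CNb^{2\alpha+1}=C$.

By Markov's inequality, there is an event of the times with probability at least $1/4$ on which the conditions on the weights hold and $\sum\Psi(T_{ij})^2\le C$. On this event,
$$cb^\alpha\le R_1+2R_0+R_{-1}+\Big|\sum w_{ij}\Psi(T_{ij})\Big|\le R_1+2R_0+R_{-1}+C\Big(\sum w_{ij}^2\Big)^{1/2}.$$
In a fourth model, let the $\zeta_{ij}$ be independent constants, equal to $0$ or $1$ with equal probability. Then $\mathbb E_TR^2\ge(\pi/8)^2\sum w_{ij}^2$. The four risks therefore sum to at least $cC_w^{-2}b^{2\alpha}$. ∎

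**Proof of Theorem 3.** *Lower bound.* For $I\ge8$, the cube $\{0,1\}^I$ contains the zero word and at least $2^{I/8}$ further words, all at pairwise Hamming distance at least $I/8$ (Tsybakov, 2009, Lemma 2.9). In model (ii), take sums of disjoint bumps indexed by such a code, with $b=N^{-1/(2r+1)}$. This gives the term $N^{-2\rho}$, and model (i) gives $n^{-1}$. The remaining term is at most $n^{-1}$ for $\alpha\ge1/2$, so assume $\alpha<1/2$.

We hide perturbations of the times at which curves cross zero behind a background of small constant shares. Let $\delta$ be small and $R\ge4$ a large constant. Put $I=\lfloor1/(2R\delta)\rfloor$ and $t_j=(j-1)R\delta$. Let $\phi$ equal $\frac12,-1,\frac12$ on $[0,1),[1,2),[2,3)$, respectively, and zero elsewhere. For $\mathbf s\in\{0,1\}^I$ define
$$\Upsilon_{\mathbf s}(\tau)=\sum_{j\le I}s_j\,\phi\{(\tau-t_j)/\delta\}.$$
This function is bounded by one and supported in $[0,1/2]$. Since $\int\phi=\int x\phi(x)\,dx=0$, it is the weak second derivative of a compactly supported function bounded by $C\delta^2$.

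Let all $N$ curves be independent. With probability $1/2$, $\zeta$ is a constant with density $(1+\delta)\delta/(\delta+y)^2$ on $(0,1)$. Otherwise $\zeta(u)=\xi\cdot(u-\tau)$, with $\xi$ and $\tau$ independent. Here $\tau$ has density $1+\Upsilon_{\mathbf s}$ on $[0,1]$, and $\xi$ has a density $p\in C^2(\mathbb R)$ supported in $[1/2,1]$.

An observation at time $u$ is equivalent to $\zeta(u)_+$. Given $\tau$, the density of $\xi\cdot(u-\tau)$ at $y>0$ is $k_y(u-\tau)$, where
$$k_y(w)=w^{-1}p(y/w)1\{w>0\}=y^{-1}k_1(w/y).$$
Thus $\int k_y\le C$ and $\int|k_y''|\le Cy^{-2}$. A direct bound and two integrations by parts show that $\Upsilon_{\mathbf s}$ changes the density of $\zeta(u)$ at $y>0$ by at most $C\min(1,\delta^2/y^2)$. It changes the atom of $\zeta(u)_+$ at zero by at most $C\delta$, and only for $u\le1/2$, where the unperturbed atom has mass at least $1/4$. The $\chi^2$ divergence from the model $\mathbf s=0$ is therefore at most
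$$C\delta^2+C\int_0^1\Big(\frac{\delta}{\delta+y}\Big)^4\frac{(\delta+y)^2}{\delta}\,dy\le C\delta^2\tag{8}$$
per observation.

The mean angle is $\vartheta_{\mathbf s}(u)=\vartheta_0(u)+\sum_js_j\Psi(u-t_j)$, where now
$$\Psi(w)=\tfrac12\int\phi(\tau/\delta)\,\mathbb E\gamma\{\xi\cdot(w-\tau)\}\,d\tau .$$
We have $\Psi=0$ on $(-\infty,0]$ and $\Psi\ge c\delta^{1+\alpha}$ on $[\delta/2,\delta]$. The two vanishing moments of $\phi$ give $|\Psi(w)|\le C\delta^3w^{\alpha-2}$ for $4\delta\le w\le1$. On $t_j+[\delta/2,\delta]$, the terms with index other than $j$ thus contribute at most
$$C\delta^{1+\alpha}R^{\alpha-2}\sum_{i\ge1}i^{\alpha-2}.$$
For a sufficiently large fixed $R$, it follows that
$$\int(\vartheta_{\mathbf s}-\vartheta_{\mathbf s'})^2\ge c\,\delta^{3+2\alpha}\|\mathbf s-\mathbf s'\|_1 ,$$
which is at least $c\delta^{2+2\alpha}$ for distinct words of the code. By (8), the divergences of the full data are at most $CN\delta^2$. This is a small multiple of $I$ when $\delta=cN^{-1/3}$ with $c$ small, which proves the lower bound.

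*Upper bound.* For $\alpha\ge\rho$, integrate (5). Let $1/5\le\alpha<\rho$. Outside an event of probability $CN^{-2}$, the bound of Lemma 8(a) holds for all levels used by $\check\mu$ and all $b\in\mathcal B$. Work on this event, fix $k$, and drop it from the notation.

Put $\beta_b(t)=\|\Pi_b\bar g(t)-\bar g(t)\|$. Let $b^*(t)$ be the largest $b\in\mathcal B$ such that $\beta_{b'}(t)\le\sigma_{b'}$ for all $b'\le b$ in $\mathcal B$. It exists for large $\kappa$, because $\beta_b\le C\delta^\alpha$ and the smallest bandwidth is less than $2/\nu$. For $b'\le b^*$ we have $\|\hat g_{b'}-\bar g\|\le2\sigma_{b'}$. Hence $\hat b\ge b^*$ and $\|\hat g_{\hat b}-\bar g\|\le6\sigma_{b^*}$.

If $b^*<1$, then $\beta_{2b^*}>\sigma_{2b^*}$. Markov's inequality gives
$$\int\sigma_{b^*(t)}^2\,dt\le\sigma_1^2+2\sum_{b\in\mathcal B}\sigma_b\min\Big\{\sigma_b,\int\beta_b\Big\}.$$
By Lemmas 6(c) and 7(b), $\int\beta_b\le Cb^l\delta^{\alpha+1-l}$ for $2\le l\le r$. Splitting the sum at $b^{2l+1}=\delta^{2l-2}/\nu$ leaves two geometric series, and we obtain
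$$\Big(\int\|\hat g_{\hat b}-\bar g\|^2\Big)^{1/2}\le C\,\delta^{\alpha-(l-1)/(2l+1)}\,\nu^{-l/(2l+1)} .\tag{9}$$

At $\delta=\nu^{-1/3}$ the right side equals $C\nu^{-(1+\alpha)/3}$ for every $l$. Use $l=r$ for $\delta\ge\nu^{-1/3}$. Use $l=2$ for smaller $\delta$, where the exponent $\alpha-1/5$ is nonnegative. By monotonicity in $\delta$, every level then has error at most $C\{\nu^{-\rho}+\nu^{-(1+\alpha)/3}\}$. There are $O(\log N)$ levels, and the omitted ones contribute $O(N^{-3\alpha})=O(n^{-1/2})$. Lemmas 8(b) and 5 complete the proof. ∎

**Proof of Theorem 4.** Let $\Sigma(s,t)=\mathbb E\{\Phi(X_{11}(s))\otimes\Phi(X_{12}(t))\}$, so that $\Gamma(s,t)=(\ell_{\mu(s)}\otimes\ell_{\mu(t)})\Sigma(s,t)$. The operators $\ell_y$ are bounded and Lipschitz in $y$, and $\Sigma$ is bounded. By Theorem 1 it therefore suffices to bound $\hat\Sigma-\Sigma$ in $\mathbb H\otimes\mathbb H$.

Put $\epsilon=\max(N^{-\rho},N^{-\alpha})$. In each of the $2Q+1$ terms of (4), the bandwidths $h=2^{-l}$ and $h'=2^{-l'}$ satisfy
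$$\Lambda_h\Lambda_{h'}(hh')^r\asymp\Lambda_h\Lambda_{h'}(Nhh')^{-1/2}\asymp\epsilon ,\tag{10}$$
because $\Lambda_h\Lambda_{h'}=\Lambda_{hh'}$. We will also use a simple variance bound. If the visits are independent, an average $\mathrm{Av}$ has variance at most $8/N$ times the largest second moment of its terms, since each pair shares a visit with at most $4m$ pairs.

Let $\tilde\Sigma$ be defined as $\hat\Sigma$, but with the population weights. Conditionally on the subject effects, the variance bound, Lemma 7(c) and (10) show that each of its $2Q+1$ terms has standard deviation at most $C\epsilon$. With $\Phi_i(s)=\mathbb E\{\Phi(X_{i1}(s))\mid\Theta_i\}$, its conditional mean is
$$\frac1n\sum_i{\sum}^*\{\Phi_i(s)+E_{il}(s)\}\otimes\{\Phi_i(t)+E_{il'}(t)\},\qquad \|E_{il}\|\le C\Lambda_{2^{-l}}2^{-lr}.$$
Under $\sum^*$, the product $\Phi_i(s)\otimes\Phi_i(t)$ is counted once, and the terms linear in $E$ cancel unless the index of $E$ is $Q$. These and the quadratic terms are each $O(\epsilon)$ by (10). The average of the $\Phi_i(s)\otimes\Phi_i(t)$ has mean $\Sigma(s,t)$ and variance at most $C/n$. Thus $\mathbb E\|\tilde\Sigma-\Sigma\|^2\le C(Q^2\epsilon^2+1/n)$.

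It remains to account for the estimated weights. Put $\xi_k=\|\hat a_{h_k}(s)-a_{h_k}(s)\|_2$, define $\xi'_{k'}$ likewise from $h'$ and $t$, and let
$$R_{kk'}=(h_kh'_{k'})^{-1}\mathrm{Av}\;1\{|T_{ij}-s|\le h_k,\ |T_{ij'}-t|\le h'_{k'}\}.$$
Each term of $\hat\Sigma-\tilde\Sigma$ has norm at most $C\sum_{k,k'}(\delta_k\delta_{k'})^\alpha(\xi_k+\xi'_{k'})R_{kk'}$. Since $\xi_k$, $\xi'_{k'}$ and $\mathbb ER_{kk'}$ are bounded,
$$(\xi_k+\xi'_{k'})R_{kk'}\le C(\xi_k+\xi'_{k'}+|R_{kk'}-\mathbb ER_{kk'}|).$$
By Lemma 7(a) and the variance bound, the right side has root mean square at most $C(Nh_kh'_{k'})^{-1/2}$. As $\alpha\ne\rho$, we have $\sum_{k\le J(h)}\delta_k^{\alpha-\rho}\le C\Lambda_h$. By (7) and (10), each term of $\hat\Sigma-\tilde\Sigma$ therefore has root mean square $O(\epsilon)$. This proves the upper bound.

For the lower bound, model (i) has $\operatorname{tr}\Gamma(t,t)=p(1-p)\pi^2/4$, which gives $c/n$. Next, let each subject be constant at $e_1$ with probability $1/2$, and otherwise follow model (ii), or model (iii) with $q=1$. Mixing does not increase the Hellinger distances. If $\vartheta$ is the mean angle before mixing, then $\operatorname{tr}\Gamma(t,t)=\{\pi/2-\vartheta(t)\}^2/4$. Since $\vartheta\le\arctan2$, the two-point separations keep their order. ∎

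### Technical Lemmas

**Lemma 5.** *A random point $X\in\mathbb S_+$ has a unique Fréchet mean $\mu$ on $\mathbb S$. It lies in $\mathbb S_+$, and $\mu_a=0$ whenever $X_a=0$ almost surely. If $M=\mathbb E\Phi(X)$ and $\hat\mu$ minimizes $\hat M\in\mathbb H$ over $\mathbb S_+$, then $d(\hat\mu,\mu)\le C\|\hat M-M\|$.*

*Proof.* Let $\mu$ minimize $M$ over $\mathbb S_+$. The point $D^{-1/2}(1,\dots,1)$ has inner product at least $D^{-1/2}$ with $X$, so $M(\mu)\le\arccos^2(D^{-1/2})$. Since $\arccos^2$ is convex and decreasing on $[0,1]$, Jensen's inequality yields $\langle\mu,\mathbb EX\rangle\ge D^{-1/2}$.

At distance $\theta\le\pi/2$ from $x$, the Hessian of $d^2(\cdot,x)$ has eigenvalues among $2$ and $2\theta\cot\theta$. Both are at least $2\cos\theta$. Hence the Hessian of $M$ at $y\in\mathbb S_+$ is at least $2\langle y,\mathbb EX\rangle$.

Let $y(s)$, $0\le s\le L$, be the unit-speed minimizing geodesic from $\mu$ to $y\in\mathbb S_+$. It stays in $\mathbb S_+$. The function $s\mapsto\langle y(s),\mathbb EX\rangle$ is nonnegative and equals minus its second derivative. It is therefore concave, and at least $(1-s/L)D^{-1/2}$. The derivative of $M(y(s))$ at zero is nonnegative, so
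$$M(y)-M(\mu)\ge2D^{-1/2}\int_0^L(L-s)(1-s/L)\,ds=\tfrac23D^{-1/2}d^2(y,\mu).$$
This proves uniqueness in $\mathbb S_+$. It also proves the last assertion, because
$$M(\hat\mu)-M(\mu)\le(M-\hat M)(\hat\mu)-(M-\hat M)(\mu)\le C\|\hat M-M\|\,d(\hat\mu,\mu).$$

Suppose that $X_a=0$ almost surely and $\mu_a>0$. Deleting this coordinate of $\mu$ and renormalizing multiplies $\langle\mu,X\rangle$ by a factor greater than one. This lowers $M$, a contradiction. Finally, $\langle|y|,X\rangle\ge\langle y,X\rangle$ for every $y\in\mathbb S$. A Fréchet mean $y$ on $\mathbb S$ must therefore satisfy $|y|=\mu$, with $X_a=0$ almost surely whenever $y_a<0$. Hence $y=\mu$. ∎

**Lemma 6.** *Let $z\in\mathcal Z$, and write $x(t)=\chi(P_z(t))$ and $\Delta_k(t)=\Delta_k(P_z(t))$.*

*(a) For every $J\ge0$, $\|\Phi(x(t))-\sum_{k\le J}\Delta_k(t)\|\le C\delta_J^\alpha$. Each $\Delta_k$ is $C^r$, with $\|\Delta_k^{(l)}(t)\|\le C\delta_k^{\alpha-l}$ for $0\le l\le r$.*

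*(b) Call $k\le J(h)$ active at $t$ if $\Delta_k(u)\ne0$ for some $u$ with $|u-t|\le h_k$. At most $C$ levels are active at any $t$.*

*(c) If $\alpha<1$, then $\int_0^1\|\Delta_k^{(l)}\|\le C\delta_k^{\alpha+1-l}$ for $2\le l\le r$.*

*Proof.* Put $v(t)=Dz(t)/\|z(t)_+\|_{r+1}$. The function $x_+^{r+1}$ is $C^r$ and the denominator is at least $1/A$. Hence $v$ and its first $r$ derivatives are bounded by $C$. The positive part of $v$ is the vector in (2), and $\psi_k$ vanishes at negative arguments. Therefore
$$F_k(t):=\Phi(\chi_k(P_z(t)))=\tilde\Phi(\psi_k(v(t))),\qquad \tilde\Phi(x)=\Phi(x/\|x\|_2).$$
On $\{\|x\|_2\ge1\}$, the map $\tilde\Phi$ is Lipschitz and has bounded derivatives. Since $|\psi_k(x)-x_+^\alpha|\le\delta_k^\alpha$, the first claim of (a) and the case $l=0$ follow.

Let $w_a=|v_a|+\delta_k$, so that $\delta_k\le w_a\le C$. We have $|\psi_k^{(q)}(v_a)|\le Cw_a^{\alpha-q}$. For $1\le q\le r$, the chain rule gives
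$$\|\partial_{v_{a_1}}\cdots\partial_{v_{a_q}}\{\tilde\Phi(\psi_k(v))\}\|\le C\,\frac{\min_iw_{a_i}^\alpha}{w_{a_1}\cdots w_{a_q}}\le C\delta_k^{\alpha-q}.\tag{11}$$
A second use of the chain rule completes the proof of (a).

For (b), note that $\psi_k=\psi_{k-1}$ outside $(\delta_k/2,2\delta_k)$. Let $C_1$ be a Lipschitz constant for the coordinates of $v$. If $k\ge1$ is active and $C_1h_k\le\delta_k/4$, then $v_a(t)\in(\delta_k/4,4\delta_k)$ for some $a$. This is possible for at most $4D$ values of $k$. Since $h_k/\delta_k\le2^{-(J(h)-k)/(2r+1)}$, only boundedly many $k\le J(h)$ violate $C_1h_k\le\delta_k/4$.

For (c), the terms of $F_k^{(l)}$ that involve fewer than $l$ derivatives with respect to $v$ are $O(\delta_k^{\alpha+1-l})$. By (11), the remaining term has norm at most
$$C\sum_aw_a^\alpha(|v_a'|/w_a)^l\le C\delta_k^{2-l}\sum_a(v_a')^2w_a^{\alpha-2}.$$
The function $H(x)=\int_0^x(|s|+\delta_k)^{\alpha-2}ds$ is bounded by $\delta_k^{\alpha-1}/(1-\alpha)$. Integration by parts gives
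$$\int_0^1(v_a')^2w_a^{\alpha-2}=\big[v_a'H(v_a)\big]_0^1-\int_0^1v_a''H(v_a)\le C\delta_k^{\alpha-1}.$$
This proves the bound for $F_k$, and hence for $\Delta_k$. ∎

**Lemma 7.** *(a) The vectors $a_b,\hat a_b$ are bounded by $C$, and $\|\hat a_b-a_b\|_2\le C\|\hat B_b-B_b\|_F$. In particular, $\mathbb E\|\hat a_b(t)-a_b(t)\|_2^2\le C/(Nb)$.*

*(b) For $g\in C^l([0,1];\mathbb H)$ and $1\le l\le r$,*
$$\|\Pi_bg(t)-g(t)\|\le Cb^{l-1}\int_{|u-t|\le b}\|g^{(l)}(u)\|\,du .$$

*(c) In the setting of Lemma 6, the function $S(u)=\sum_{k\le J(h)}\omega(u;t,h_k)\Delta_k(u)$ satisfies*
$$\Big\|\int Sf-\Phi(x(t))\Big\|\le C\Lambda_hh^r,\qquad \int\|S\|^2f\le C\Lambda_h^2/h .$$

*Proof.* (a) If $\lambda_{\min}(\hat B_b)\ge c_0$, use $\hat B_b^{-1}-B_b^{-1}=\hat B_b^{-1}(B_b-\hat B_b)B_b^{-1}$. Otherwise $\|\hat B_b-B_b\|_F\ge c_0$, and the bound is immediate. Each entry of $\hat B_b$ has variance at most $C/(Nb)$.

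(b) Since $a_b^\top B_b=U(0)^\top$, the operator $\Pi_b$ reproduces polynomials of degree less than $r$. Also $|\omega(u;t,b)|\le Cb^{-1}1\{|u-t|\le b\}$. Apply Taylor's formula with integral remainder.

(c) An inactive level contributes neither to $S$ nor to $\sum_{k\le J(h)}\Delta_k(t)$. By (b) and Lemma 6(a), an active level has bias at most $C\delta_k^{\alpha-r}h_k^r$ and second moment at most $C\delta_k^{2\alpha}/h_k$. The truncation error is at most $C\delta_{J(h)}^\alpha\le C\Lambda_hh^r$. The claims follow from (7) and Lemma 6(b). ∎

**Lemma 8.** *(a) For sufficiently large $\kappa$, each $k\ge0$ and each $b\in[1/\nu,1]$,*
$$\Pr\Big\{\sup_t\|\hat g_{k,b}(t)-\Pi_b\bar g_k(t)\|>\sigma_{k,b}\Big\}\le CN^{-3}.$$

*(b) We have $\mathbb E\int\|\bar M-M\|^2\le C/n$. If $\alpha>1/4$, then also $\mathbb E\sup_t\|\bar M(t)-M(t)\|^2\le C/n$.*

*Proof.* (a) Condition on the subject effects, and let $\bar V$ be the conditional mean of $V=V_{k,b}$. Then $\|\bar V\|\le C\delta_k^\alpha$ and
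$$\hat g_{k,b}-\Pi_b\bar g_k=\hat a_b^\top(V-\bar V)+(\hat a_b-a_b)^\top\bar V .$$
By Lemma 7(a), it suffices to control $\delta_k^{-\alpha}(V-\bar V)$ and $\hat B_b-B_b$.

We use Bernstein's inequality in Hilbert space (Pinelis, 1994, Theorem 3.4). If independent centered vectors have norms at most $B$ and second moments summing to at most $s^2$, then the norm of their sum exceeds $x$ with probability at most $2\exp\{-x^2/(2s^2+2Bx/3)\}$.

For both quantities, $B$ and $s^2$ are at most $C/(Nb)$. Taking $x$ to be a large multiple of $(\nu b)^{-1/2}$ gives probability at most $2N^{-6}$ at each $t$. Both quantities are Lipschitz in $t$ with constant $Cb^{-2}\le CN^2$. A union bound over a grid of mesh $N^{-3}$ proves (a).

(b) The first claim holds because $\bar M(t)$ is an average of $n$ bounded i.i.d. vectors with mean $M(t)$. For the second, let $\Xi=\bar g_k-\mathbb E\bar g_k$. Lemma 6(a) and independence give
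$$\mathbb E\|\Xi(t)\|^4\le C\delta_k^{4\alpha}n^{-2},\qquad \mathbb E\|\Xi'(t)\|^4\le C\delta_k^{4\alpha-4}n^{-2}.$$
Since $\sup\|\Xi\|^4\le\int\|\Xi\|^4+4\int\|\Xi\|^3\|\Xi'\|$, Hölder's inequality yields
$$(\mathbb E\sup\|\Xi\|^4)^{1/4}\le C\delta_k^{\alpha-1/4}n^{-1/2}.$$
These bounds are summable over $k$. ∎
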